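# A joint convexity proof of the O(1/k) rate of primal-dual gap reduction for constrained convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Tran-Dinh and Cevher that the accelerated smoothed gap reduction algorithm (ASGARD) converges at the rate $\mathcal O(1/k)$, at its last iterate, in both objective residual and feasibility. Earlier proofs estimate the error caused by decreasing the smoothness parameter and cancel it against two curvature terms. We show that no such error needs to appear. The smoothed objective is jointly convex in the point and the parameter, so the usual proof for the accelerated proximal-gradient method applies directly. The argument improves the bounds, needs no bounded domain, and removes the restriction to quadratic proximity functions. We also correct a sign in the original statement.

**Keywords:** Gap reduction; smoothing techniques; joint convexity; accelerated proximal-gradient methods; constrained convex optimization.

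## 1 Introduction

We revisit the main convergence theorem of Tran-Dinh and Cevher [11, Theorem 1], which concerns the template

$$f^\star:=\min_{x\in\mathbb R^n}\{f(x): Ax=b,\ x\in\mathcal X\}.\tag{1}$$

Here $f$ is proper, closed and convex, $\mathcal X$ is closed and convex, $A\in\mathbb R^{m\times n}$ is nonzero, and $b\in\mathbb R^m$.

Their algorithm smooths the constraint and decreases the smoothness parameter at every iteration, so the function being minimized keeps changing. Most of the work in the known proofs goes into controlling this change. This leads to our question: can the parameter be decreased without creating an error term?

### 1.1 The role of the smoothness parameter

For a proximity function $p\ge0$ and $x\in\mathcal X$, the smoothed objective [7] is

$$f_\beta(x):=\sup_{y\in\mathbb R^m}\{f(x)+\langle Ax-b,y\rangle-\beta p(y)\}.\tag{2}$$

The expression in braces is convex in the pair $(x,\beta)$, and hence so is $f_\beta(x)$. A solution $x^\star$ satisfies $f_0(x^\star)=f^\star$. Convexity on the segment from $(\bar x,\beta)$ to $(x^\star,0)$ therefore gives

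$$f_{(1-\tau)\beta}\big((1-\tau)\bar x+\tau x^\star\big)-f^\star\le(1-\tau)\big(f_\beta(\bar x)-f^\star\big).\tag{3}$$

The usual proof of acceleration compares the new iterate with exactly this point, $(1-\tau)\bar x+\tau x^\star$. By (3), the same comparison allows $\beta$ to shrink by the factor $1-\tau$ at no cost.

### 1.2 Existing proofs and their limitations

The proof in [11] follows a smoothed primal-dual gap with two parameters. Tran-Dinh, Fercoq and Cevher [12] analyzed a variant using the smoothed primal objective alone, a viewpoint that we adopt. Other variants are treated by Tran-Dinh [9,10] and by Boţ and Böhm [2]. These are the closest arguments we know, and they share two limitations.

**Limitation 1: *An error term that must be cancelled.*** In addition to the proximal-gradient inequality, they use four estimates (see, e.g., [2, Lemmas 2.7–2.10 and 3.3]):

- a tangent inequality in $\beta$, which bounds the cost of changing the parameter;
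- a cocoercivity bound at the previous iterate;
- a sharpened linearization bound at the solution;
- a quadratic inequality showing that the last two gains cover the first cost.

**Limitation 2: *Quadratic proximity functions.*** The cancellation gives $\mathcal O(1/k)$ only when the Lipschitz constant $L_p$ of $\nabla p$ equals the strong convexity parameter $1$. For $L_p>1$, the rates in [9,11] contain a factor $\ln k$, and [12, Lemma 2] uses $\beta_k=\mathcal O(k^{-1/L_p})$.

Malitsky [5] and Sabach and Teboulle [8] give concise analyses of other methods for (1). These rest on identities for the quadratic penalty.

### 1.3 Our contributions

(a) We prove [11, Theorem 1] for the original iterates and step sizes. A one-line inequality, Lemma 1, replaces all four estimates above. The proof uses neither the dual iterates nor any derivative of $f_\beta$.

(b) Our bounds hold for every $L_p$. They involve neither the diameter of $\mathcal X$ nor the dual starting point.

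(c) The same inequality handles general constraint sets and the two averaging schemes of [11].

The other ingredients are known. Lemma 2 is a form of the proximal-gradient inequality [1, Lemma 2.3], and its use at a single convex combination follows [4,13]. Lemma 3 is the usual passage from a penalty bound to a feasibility bound [5,11,12]. Joint convexity in (2) is the classical convexity of a perspective function [3, Section 3.2.6]. Nesterov's excessive gap technique [6] uses the computation of Lemma 1 for an averaged *iterate*, as does [11, (102)]. Our contribution is to apply it to the *comparison point* of the accelerated step.

*Remark 1* When $p$ is not centered at the origin, one constant in [11, Theorem 1] has a sign error, and the printed feasibility bound can fail (Appendix A.1). We prove the corrected statement. For $p=\frac12\|\cdot\|^2$ the correction changes nothing.

### 1.4 Paper organization

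Section 2 fixes the setting. Sections 3 and 4 contain the complete proof of the main theorem. Section 5 gives extensions, on which that proof does not depend.

## 2 Preliminaries

### 2.1 Notation

Norms are Euclidean; weighted Euclidean norms reduce to this case by a linear change of variables. Let $\delta_{\mathcal X}$ be the indicator function of $\mathcal X$. We write

$$\bar L_A:=\|A\|^2,\qquad f_{\mathcal X}:=f+\delta_{\mathcal X},\qquad \mathcal D:=\operatorname{dom}f_{\mathcal X},$$

and $\operatorname{prox}_\varphi(x):=\arg\min_z\{\varphi(z)+\frac12\|z-x\|^2\}$. Recall that if $v$ minimizes a $\mu$-strongly convex function $\varphi$, then

$$\varphi(w)\ge\varphi(v)+\tfrac\mu2\|w-v\|^2\quad\text{for all }w.\tag{4}$$

### 2.2 Optimality condition

The Lagrange function of (1) is $\mathcal L(x,y):=f_{\mathcal X}(x)+\langle Ax-b,y\rangle$.

**Assumption A.1** *Problem (1) has a solution $x^\star$ and a Lagrange multiplier $y^\star$, so that*

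$$\mathcal L(x^\star,y)=f^\star\le\mathcal L(x,y^\star)\quad\text{for all }x,y.\tag{5}$$

This is the primal-dual solution in terms of which [11, Theorem 1] is stated. We write $D_{\mathcal Y^\star}$ for the least norm of a multiplier. A point $x\in\mathcal X$ is an *$\varepsilon$-solution* if $f(x)-f^\star\le\varepsilon$ and $\|Ax-b\|\le\varepsilon$.

## 3 Smoothing the objective via proximity functions

### 3.1 The smoothed objective

**Assumption A.2** *The function $p:\mathbb R^m\to\mathbb R$ is $1$-strongly convex, has an $L_p$-Lipschitz gradient, and attains its minimum value $0$ at $\bar y^c$.*

In particular,

$$\tfrac12\|y-\bar y^c\|^2\le p(y)\le\tfrac{L_p}2\|y-\bar y^c\|^2.\tag{6}$$

For $\beta>0$ we have $f_\beta(x)=\max_y\{\mathcal L(x,y)-\beta p(y)\}$. For any $x\in\mathbb R^n$, put

$$y^*_\beta(x):=\arg\max_y\{\langle Ax-b,y\rangle-\beta p(y)\}.$$

The first lemma is (3) before maximizing over $y$.

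**Lemma 1** *Let $\bar x,x\in\mathcal D$, $\tau\in(0,1]$, $\beta>0$ and $\beta_+\ge(1-\tau)\beta$. Then, for every $y$,*

$$\mathcal L\big((1-\tau)\bar x+\tau x,\,y\big)-\beta_+p(y)\le(1-\tau)f_\beta(\bar x)+\tau\mathcal L(x,y).\tag{7}$$

*If $\tau=1$, the first term on the right is absent and $\bar x$ may be arbitrary.*

*Proof* Since $\mathcal L(\cdot,y)$ is convex and $p\ge0$, the left side is at most $(1-\tau)[\mathcal L(\bar x,y)-\beta p(y)]+\tau\mathcal L(x,y)$. □

### 3.2 The proximal-gradient step

**Lemma 2** *Let $\hat x\in\mathbb R^n$, and let $\beta,\rho>0$ satisfy $\omega:=2-\rho\bar L_A/\beta>0$. Put*

$$\hat y:=y^*_\beta(\hat x),\qquad x^+:=\operatorname{prox}_{\rho f_{\mathcal X}}(\hat x-\rho A^T\hat y),\qquad d:=x^+-\hat x.$$

*Then, for every $z\in\mathcal D$,*

$$f_\beta(x^+)\le\mathcal L(z,\hat y)-\beta p(\hat y)+\frac{\|\hat x-z\|^2-\|\hat x-z+\omega d\|^2}{2\rho\omega}.\tag{8}$$

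*Proof* By (4), every $y$ satisfies

$$\langle A\hat x-b,y\rangle-\beta p(y)\le\langle A\hat x-b,\hat y\rangle-\beta p(\hat y)-\tfrac\beta2\|y-\hat y\|^2.$$

Add $f(x^+)+\langle Ad,y\rangle$ to both sides and use $\langle Ad,y-\hat y\rangle-\frac\beta2\|y-\hat y\|^2\le\frac{\bar L_A}{2\beta}\|d\|^2$. Maximizing over $y$ gives

$$f_\beta(x^+)\le\mathcal L(x^+,\hat y)-\beta p(\hat y)+\tfrac{\bar L_A}{2\beta}\|d\|^2.$$

By the definition of $x^+$, the vector $-d/\rho$ is a subgradient of $\mathcal L(\cdot,\hat y)$ at $x^+$. Hence

$$\mathcal L(x^+,\hat y)\le\mathcal L(z,\hat y)-\tfrac1\rho\langle d,\hat x-z+d\rangle.$$

The terms containing $d$ add up to $-\frac1{2\rho}\big(2\langle d,\hat x-z\rangle+\omega\|d\|^2\big)$, which is the fraction in (8). □

### 3.3 From the smoothed objective to optimality and feasibility

**Lemma 3** *Let $x\in\mathcal D$ satisfy $f_\beta(x)-f^\star\le S$, where $S\ge0$. With $c_\star:=L_p\|y^\star-\bar y^c\|$, we have*

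$$\begin{cases}-\|y^\star\|\,\|Ax-b\|\le f(x)-f^\star\le S+\beta p(0),\\[3pt] \|Ax-b\|\le\beta\Big[c_\star+\sqrt{c_\star^2+2L_pS/\beta}\Big].\end{cases}\tag{9}$$

*Proof* Let $r:=Ax-b$. By (5) and the hypothesis, every $y$ satisfies

$$-\langle r,y^\star\rangle\le f(x)-f^\star\le S+\beta p(y)-\langle r,y\rangle.$$

Taking $y=0$ gives the first line. Taking $y=\bar y^c+r/(\beta L_p)$ and using (6) gives $\|r\|^2-2\beta c_\star\|r\|\le2\beta L_pS$, and the second line follows. □

## 4 The accelerated smoothed gap reduction algorithm

### 4.1 The scheme

Starting from $\tilde x^0=\bar x^0\in\mathcal X$, Algorithm 1 of [11] computes

$$\begin{cases}\hat x^k:=(1-\tau_k)\bar x^k+\tau_k\tilde x^k,\\ \bar x^{k+1}:=\operatorname{prox}_{\rho_{k+1}f_{\mathcal X}}\big(\hat x^k-\rho_{k+1}A^Ty^*_{\beta_{k+1}}(\hat x^k)\big),\\ \tilde x^{k+1}:=\tilde x^k+\tau_k^{-1}\omega_k(\bar x^{k+1}-\hat x^k),\end{cases}\tag{ASGARD}$$

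where $\omega_k:=2-\rho_{k+1}\bar L_A/\beta_{k+1}$. Step 9 of that algorithm is this recursion with $\tilde x^k$ eliminated. The algorithm also updates a dual sequence $\bar y^k$, using a second smoother with parameter $\gamma_k$. That sequence never enters the three lines above, so we can ignore it.

### 4.2 The parameters

In [11] one chooses $\gamma_1>0$ and sets $\beta_1:=\bar L_A\gamma_1/\bar L_g$, where $\bar L_g>0$ is a constant attached to the second smoother. For us, $\beta_1$ is any positive number. The update rules of [11] are

$$\tau_k=\frac1{k+1},\qquad\beta_k=\frac{2\beta_1}{k+1},\qquad\rho_{k+1}=\frac{\beta_{k+1}}{\bar L_A}(1+s_k),\qquad s_k=\pm\sqrt{\frac k{2(k+1)}},\tag{10}$$

with either sign allowed at each step. Thus $\omega_k=1-s_k>0$. Since $(k+1)^2\ge k(k+2)$ and $1-s_k^2=\frac{k+2}{2(k+1)}$, we have

$$\beta_{k+1}\ge(1-\tau_k)\beta_k\qquad\text{and}\qquad\rho_{k+1}\omega_k=\frac{\beta_1\tau_k}{\bar L_A}.\tag{11}$$

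### 4.3 Convergence analysis

**Theorem 1** *Under Assumptions A.1 and A.2, let $\{\bar x^k\}$ be generated by (ASGARD) with (10). Put $R:=\|\bar x^0-x^\star\|$ and $c_\star:=L_p\|y^\star-\bar y^c\|$. Then, for all $k\ge1$, we have $\bar x^k\in\mathcal D$ and*

$$f_{\beta_k}(\bar x^k)-f^\star\le\frac{\bar L_AR^2}{2\beta_1k}.\tag{12}$$

*Consequently,*

$$\begin{cases}-D_{\mathcal Y^\star}\|A\bar x^k-b\|\le f(\bar x^k)-f^\star\le\dfrac{\bar L_AR^2}{2\beta_1k}+\dfrac{2\beta_1p(0)}{k+1},\\[8pt] \|A\bar x^k-b\|\le\dfrac{2\beta_1}{k+1}\Big[c_\star+\sqrt{c_\star^2+L_p\bar L_AR^2/\beta_1^2}\Big].\end{cases}\tag{13}$$

*For $p=\frac12\|\cdot\|^2$, this gives*

$$f(\bar x^k)-f^\star\le\frac{\bar L_AR^2}{2\beta_1k},\qquad\|A\bar x^k-b\|\le\frac{2\beta_1}{k+1}\Big[2D_{\mathcal Y^\star}+\frac{\sqrt{\bar L_A}\,R}{\beta_1}\Big].\tag{14}$$

*In all cases, $\mathcal O(1/\varepsilon)$ iterations produce an $\varepsilon$-solution.*

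*Proof* Proximal points of $f_{\mathcal X}$ lie in $\mathcal D$. Fix $k\ge0$ and let $z:=(1-\tau_k)\bar x^k+\tau_kx^\star\in\mathcal D$. The first and third lines of (ASGARD) give

$$\hat x^k-z=\tau_k(\tilde x^k-x^\star),\qquad\hat x^k-z+\omega_k(\bar x^{k+1}-\hat x^k)=\tau_k(\tilde x^{k+1}-x^\star).$$

Write $\Delta_k:=f_{\beta_k}(\bar x^k)-f^\star$. Apply Lemma 2 at $z$, and then Lemma 1 with $x=x^\star$. Using (11) and $\mathcal L(x^\star,\cdot)=f^\star$, we obtain

$$\Delta_{k+1}\le(1-\tau_k)\Delta_k+\frac{\tau_k\bar L_A}{2\beta_1}\big(\|\tilde x^k-x^\star\|^2-\|\tilde x^{k+1}-x^\star\|^2\big),$$

where the first term on the right is absent for $k=0$. Multiplying by $k+1$ shows that

$$k\Delta_k+\frac{\bar L_A}{2\beta_1}\|\tilde x^k-x^\star\|^2$$

is nonincreasing from its initial value $\bar L_AR^2/(2\beta_1)$. This proves (12).

Lemma 3 and $k+1\le2k$ give (13), where the lower bound uses a multiplier of least norm. For (14), use the same multiplier and $\sqrt{s^2+t^2}\le s+t$ for $s,t\ge0$. □

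### 4.4 Comparison with the original statement

Theorem 1 of [11] assumes $L_p=1$, restricts the second smoother, and requires a finite prox-diameter $D_{\mathcal X}\ge0$. Let $R_0^2:=R^2+\|\bar y^0-y^\star\|^2$, and let $\bar s^c$ minimize the conjugate $p^*$. After substituting $\bar L_g=\bar L_A\gamma_1/\beta_1$, its bounds (45) read

$$\begin{cases}f(\bar x^k)-f^\star\le\dfrac{\bar L_AR_0^2}{2\beta_1k}+\dfrac{2\gamma_1D_{\mathcal X}+2\beta_1p(0)}{k+1},\\[8pt] \|A\bar x^k-b\|\le\dfrac{2\beta_1}{k+1}\bigg[\bar c_\star+\sqrt{\bar c_\star^2+\dfrac{2\bar L_AR_0^2}{\beta_1^2}+\dfrac{2\gamma_1D_{\mathcal X}}{\beta_1}+2p(0)-\|\bar s^c\|^2}\bigg].\end{cases}\tag{15}$$

Here $\bar c_\star$ should be $\|y^\star+\bar s^c\|$; it is printed as $\|y^\star-\bar s^c\|$ (Remark 1).

When $L_p=1$, (6) forces $p=\frac12\|\cdot-\bar y^c\|^2$. Hence $\bar s^c=-\bar y^c$, $\bar c_\star=c_\star$ and $2p(0)=\|\bar s^c\|^2$. Since $R\le R_0$ and $D_{\mathcal X}\ge0$, (13) implies (15) term by term. In the same way, (14) implies the special case [11, (46)].

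## 5 Other instances of the argument

### 5.1 General constraints and composite objectives

Let $h$ be proper, closed and convex. Subtract $h(y)$ in the definitions of $\mathcal L$, $f_\beta$ and $y^*_\beta$. Suppose that $x^\star$ minimizes $P(x):=\sup_y\mathcal L(x,y)$, with finite value $P^\star$.

**Corollary 1** *Let $p\ge0$ be closed, $1$-strongly convex, and finite on $\operatorname{dom}h$. If $\tau_k=1/(k+1)$ and the positive parameters satisfy (11), then (ASGARD) gives*

$$f_{\beta_k}(\bar x^k)-P^\star\le\frac{\bar L_AR^2}{2\beta_1k}\qquad(k\ge1).$$

*Proof* Lemmas 1 and 2 do not use the smoothness of $p$. Their proofs hold for $y\in\operatorname{dom}h$, with the term $-h$ carried along. Repeat the proof of (12), using $\mathcal L(x^\star,\cdot)\le P^\star$. □

*The constraint $Ax-b\in\mathcal K$:* Let $h$ be the support function of a nonempty closed convex set $\mathcal K$, and let $p=\frac12\|\cdot\|^2$. With $t:=\operatorname{dist}(Ax-b,\mathcal K)$, we have $f_\beta(x)=f_{\mathcal X}(x)+t^2/(2\beta)$. Any multiplier satisfies $f_{\mathcal X}(x)-P^\star\ge-\|y^\star\|t$. If a multiplier exists, the quadratic inequality of Lemma 3 therefore holds for $t$. Under (10), we obtain (14) with this distance in place of $\|A\bar x^k-b\|$.

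*Bounded dual domains:* Suppose that $p\le D$ on $\operatorname{dom}h$. The choices $\beta_k=\beta_1/k$ and $\rho_k=\beta_k/\bar L_A$ for $k\ge1$ satisfy (11), whose first condition is void at $k=0$. Since $P\le f_\beta+\beta D$,

$$P(\bar x^k)-P^\star\le\frac{\bar L_AR^2}{2\beta_1k}+\frac{\beta_1D}k.$$

This removes the logarithmic term from [9, Theorem 1], for the same iterates.

### 5.2 The two averaging schemes

We return to (1). Let $q$ be convex and nonnegative on $\mathcal D$, and put $g_\gamma(y):=\min_{x\in\mathcal D}\{\mathcal L(x,y)+\gamma q(x)\}$. As in [11], a minimizer $x^*_\gamma(y)$ is assumed to exist. The other two schemes of [11] start from $\bar x^0:=x^*_{\gamma_0}(\bar y^c)$ and $\bar y^0:=y^*_{\beta_0}(\bar x^0)$.

The primal scheme takes a $1$-strongly convex $q$, with $\bar L_g:=\bar L_A$ and $\rho_{k+1}:=\beta_{k+1}/\bar L_A$:

$$\begin{cases}\hat x^k:=(1-\tau_k)\bar x^k+\tau_kx^*_{\gamma_k}(\bar y^k),\\ \bar x^{k+1}:=\operatorname{prox}_{\rho_{k+1}f_{\mathcal X}}\big(\hat x^k-\rho_{k+1}A^Ty^*_{\beta_{k+1}}(\hat x^k)\big),\\ \bar y^{k+1}:=(1-\tau_k)\bar y^k+\tau_ky^*_{\beta_{k+1}}(\hat x^k).\end{cases}\tag{APSGARD}$$

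The dual scheme needs only that $q-\|A\cdot\|^2/(2\bar L_g)$ be convex. The smoother [11, (21)] has this property by the Cauchy–Schwarz inequality. The scheme is

$$\begin{cases}\hat y^k:=(1-\tau_k)\bar y^k+\tau_ky^*_{\beta_k}(\bar x^k),\\ \bar y^{k+1}:=\hat y^k+\gamma_{k+1}\bar L_g^{-1}\big(Ax^*_{\gamma_{k+1}}(\hat y^k)-b\big),\\ \bar x^{k+1}:=(1-\tau_k)\bar x^k+\tau_kx^*_{\gamma_{k+1}}(\hat y^k).\end{cases}\tag{ADSGARD}$$

**Theorem 2** *Let $\tau_k\in(0,1)$ and $\beta_k,\gamma_k>0$ satisfy*

$$\gamma_0\beta_0\ge\bar L_g,\qquad\beta_{k+1}\ge(1-\tau_k)\beta_k,\qquad\gamma_{k+1}\ge(1-\tau_k)\gamma_k.$$

*Suppose also that $\bar L_g\tau_k^2/(1-\tau_k)$ is at most $\gamma_k\beta_{k+1}$ for (APSGARD), or at most $\gamma_{k+1}\beta_k$ for (ADSGARD). Then*

$$f_{\beta_k}(\bar x^k)\le g_{\gamma_k}(\bar y^k)\le f^\star+\gamma_kq(x^\star).$$

*Hence (9) holds at $\bar x^k$ with $\beta=\beta_k$ and $S=\gamma_kq(x^\star)$. For the parameter rules [11, (50) and (59)], the objective residual and the feasibility gap are both $\mathcal O(1/k)$.*

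The proof is in Appendix A.2.

## A Appendix: The remaining proofs

### A.1 The sign in Remark 1

Take $n=m=1$, $f(x)=-x$, $\mathcal X=[-1,1]$, $A=1$ and $b=0$. Then $x^\star=0$ and $y^\star=1$. The second smoother $x^2/2$ gives $\bar L_g=1$ and $D_{\mathcal X}=\frac12$. Let $p(y)=\frac12(y+1)^2$, so that $\bar s^c=1$. Choose $\bar x^0=0$, $\bar y^0=1$ and $\gamma_1=\beta_1=\frac12$.

Then $R_0=0$ and the printed constant is $|y^\star-\bar s^c|=0$. With this constant, (15) would give $|\bar x^1|\le\frac12$. However, $\rho_1=\frac12$ and $y^*_{\beta_1}(0)=-1$, so $\bar x^1=\operatorname{prox}_{f_{\mathcal X}/2}(\frac12)=1$.

The error arises in [11, Appendix A.1.3], where $\langle\bar s^c,A\bar x^k-b\rangle$ keeps its sign when a lower bound for $p^*$ is subtracted.

### A.2 The proof of Theorem 2: Maintaining a nonpositive gap

The second inequality follows by taking $x=x^\star$ in the definition of $g_\gamma$. We prove the first by induction, following the pattern of [6]. Drop the index $k$, write $+$ for $k+1$, and assume $f_\beta(\bar x)\le g_\gamma(\bar y)$.

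*The primal scheme.* Let $x\in\mathcal D$. Apply Lemma 2, with $\omega=1$, at $z=(1-\tau)\bar x+\tau x$, and then Lemma 1. The condition on $\gamma\beta_+$ gives

$$f_{\beta_+}(\bar x^+)\le(1-\tau)\Big[f_\beta(\bar x)+\tfrac\gamma2\|x-x^*_\gamma(\bar y)\|^2\Big]+\tau\mathcal L\big(x,y^*_{\beta_+}(\hat x)\big).$$

By the induction hypothesis and (4), the bracket is at most $\mathcal L(x,\bar y)+\gamma q(x)$. The right side is therefore at most $\mathcal L(x,\bar y^+)+\gamma_+q(x)$. Minimize over $x$.

*The dual scheme.* For any $\gamma'>0$ and $\hat y$, let $v:=x^*_{\gamma'}(\hat y)$. Inequality (4), for the seminorm $\|A\cdot\|$, gives

$$\mathcal L(x,\hat y)+\gamma'q(x)\ge\mathcal L(v,\hat y)+\gamma'q(v)+\tfrac{\gamma'}{2\bar L_g}\|A(x-v)\|^2.$$

Add $\langle Ax-b,y'-\hat y\rangle$, complete the square in $A(x-v)$, and minimize over $x$. For every $y'$, this yields

$$g_{\gamma'}(y')\ge\mathcal L(v,y')+\gamma'q(v)-\tfrac{\bar L_g}{2\gamma'}\|y'-\hat y\|^2.\tag{16}$$

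For $\gamma'=\gamma_+$ and $\hat y=\hat y^k$, the right side is maximized at $y'=\bar y^+$. Compare it with its value at $y'=(1-\tau)\bar y+\tau y$, for arbitrary $y$. Using $\gamma_+\ge(1-\tau)\gamma$ as in Lemma 1, and the condition on $\gamma_+\beta$, we get

$$g_{\gamma_+}(\bar y^+)\ge(1-\tau)\Big[g_\gamma(\bar y)-\tfrac\beta2\|y-y^*_\beta(\bar x)\|^2\Big]+\tau\mathcal L(v,y).$$

By the induction hypothesis and (4), the bracket is at least $\mathcal L(\bar x,y)-\beta p(y)$. The right side is therefore at least $\mathcal L(\bar x^+,y)-\beta_+p(y)$. Maximize over $y$.

*The starting point.* Inequality (16) holds for the smoothers of both schemes. Take $\gamma'=\gamma_0$, $\hat y=\bar y^c$ and $y'=\bar y^0$. By (6) and $\gamma_0\beta_0\ge\bar L_g$,

$$g_{\gamma_0}(\bar y^0)\ge\mathcal L(\bar x^0,\bar y^0)-\beta_0p(\bar y^0)=f_{\beta_0}(\bar x^0).$$

*The parameter rules.* For a constant $c\ge\frac32$ and $j:=k+c+1$, the rule [11, (50)] for the dual scheme is

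$$\tau_k=\frac cj,\qquad\gamma_k=\frac{(c+1)\gamma_0}j,\qquad\beta_k=\frac{c^2\bar L_g(j+1)}{\gamma_0(c+1)\,j\,(j-c)}.$$

The rule [11, (59)] for the primal scheme exchanges $\beta$ and $\gamma$. The condition on $\tau_k^2$ holds with equality. The other three conditions become

$$c^2(c+2)\ge(c+1)^2,\qquad j^2(j+2)\ge(j+1)^2(j+1-c),\qquad j^2\ge(j+1)(j-c),$$

and all hold for $c\ge\frac32$. Both smoothness parameters are of order $1/k$, so (9) gives the stated rates. □
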